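# Uniform gain lowers the capacity of a disordered waveguide in the many-mode and single-mode limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine whether amplification helps a scattering medium to carry information when sender and receiver have access to all $N$ modes. The setting is the isotropic model of a nonabsorbing disordered waveguide with uniform linear gain. For $N\to\infty$ at fixed ratio of length to mean free path, and also for $N=1$, we prove that the entire distribution of signal-to-noise eigenvalues moves down as the gain increases. For every length and input power, the heterodyne capacity per mode therefore decreases strictly, and the capacity for arbitrary detection is largest at zero gain. The receiver of a passive waveguide can in fact simulate the amplifying one, unaided for $N=1$ and with the help of $o(N)$ lossless modes for $N\to\infty$. This reverses the conclusion known for communication through one mode out of many.

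---

An optical amplifier strengthens a signal at the price of spontaneous emission noise [1]. When the signal is lost to absorption, that price is worth paying, and gain distributed along a long fiber raises its capacity [2]. A scattering medium is different. Light is sent back instead of being destroyed, and vacuum fluctuations that enter at the receiver's end are amplified and returned together with the signal.

Tworzydło and Beenakker asked whether the capacity of such a medium rises or falls with gain [3]. They considered one input and one output mode of a diffusive waveguide of length $L$ and mean free path $l$. The heterodyne capacity was found to rise, by a factor of up to $3L/8l$ at the laser threshold. For arbitrary detection, strong gain was found to help if the disorder is strong enough. These results concern one element of the transmission matrix, whereas the capacity of the waveguide itself involves the whole matrix [4,5].

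The classical capacity of a given Gaussian channel is by now known [6]. Multimode capacities have been averaged over random networks [7] and over fibers with forward mode coupling [8]. Gain combined with backscattering is harder, because for $N>1$ the transmission and reflection eigenvalues obey no closed scaling equation [9]. Transmission statistics have been calculated [10], and gain is known to shorten the localization length just as absorption does [9,11]. That duality is the closest precedent for what follows, but the localization length refers to $L\to\infty$, far above the laser threshold. Here we prove an inequality that holds at every length and every gain.

We consider an $N$-mode waveguide with transmission matrix $t$ from sender to receiver and reflection matrix $r$ at the receiver's end. For complete population inversion the received modes are [3]

$$c^{\rm out}=t\,c^{\rm in}+r\,c^{\rm vac}+Ue^\dagger,\qquad UU^\dagger=\sigma-1,\qquad \sigma=tt^\dagger+rr^\dagger ,\tag{1}$$

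with the modes $c^{\rm vac}$ and $e$ in the vacuum. Incomplete inversion would only add noise at the output.

Lengths are measured from now on in units of $4l/3$, and $\gamma$ is the intensity gain per unit length. The blocks $A=t^{-1}$ and $B=-t^{-1}r$ of the transfer matrix depend on the length $s$ through the Itô equations

$$dA=B\,dW+\tfrac12(1-\gamma)A\,ds,\qquad dB=A\,dW^\dagger+\tfrac12(1+\gamma)B\,ds,\tag{2}$$

with $A(0)=1$, $B(0)=0$. The complex Brownian matrix $W$ has $dW_{ij}dW_{kl}=0$ and $dW_{ij}dW^*_{kl}=\delta_{ik}\delta_{jl}\,ds/N$. With time-reversal symmetry the last expression becomes $(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})\,ds/(N+1)$. We treat both cases.

This is the isotropic model of Ref. [9], which for $\gamma=0$ gives the Dorokhov–Mello–Pereyra–Kumar equation [12]. Forward scattering is omitted because it does not affect the law of $X=AA^\dagger$ and $Y=BB^\dagger$. These matrices satisfy

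$$dX=d\Xi+(X+Y-\gamma X)\,ds,\qquad dY=d\Xi+(X+Y+\gamma Y)\,ds,\tag{3}$$

with $d\Xi=B\,dW A^\dagger+{\rm H.c.}$ For $\gamma\ge0$ it follows that $1+Y\geq X$, which is the condition $\sigma\geq1$. The matrix $A$ is almost surely invertible: $\det A$ is entire in $\gamma$ and nonzero at $\gamma=0$, and imaginary shifts of $\gamma$ leave the law of $|\det A|$ unchanged.

The linear theory is physical below the laser threshold, which in the diffusive regime lies at $L=\pi l_a$, with $l_a=(2\gamma)^{-1/2}$. Our results are statements about Eq. (2) for all $\gamma\ge0$, without conditioning on stability. Counting unstable samples as useless could only strengthen the comparison with $\gamma=0$.

The Gaussian channel (1) is a pure-loss channel with transmission matrix $\sigma^{-1/2}t$, followed by an ideal amplifier with gain matrix $\sigma$ [13]. Indeed, both multiply the signal by $t$ and turn the vacuum into a thermal state with occupation matrix $\sigma-1$. Up to a rotation of the output modes, the loss is described by

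$${\cal T}=t^\dagger\sigma^{-1}t=(1+Y)^{-1}.\tag{4}$$

The law of ${\cal T}$ is invariant under unitary conjugation. Its eigenvalues ${\cal T}_n$ are the heterodyne signal-to-noise ratios per input photon.

Let $p>0$ be the mean number of input photons per mode. The sample is drawn anew for each use and, as in Ref. [3], is known only to the receiver. The capacity $C$ for heterodyne detection of coherent states and the classical capacity $C_{\rm H}$ for arbitrary encoding and detection then satisfy

$$C=\langle{\rm Tr}\log_2(1+p{\cal T})\rangle,\qquad C_{\rm H}\leq\langle{\rm Tr}\,g(p{\cal T})\rangle ,\tag{5}$$

where $g(n)=(n+1)\log_2(n+1)-n\log_2n$. To see this, let $Q$ be the input occupation matrix. The heterodyne information is at most $\log_2\det(1+Q{\cal T})$, with equality for a Gaussian input. The entropy after the loss stage is at most ${\rm Tr}\,g({\cal T}^{1/2}Q{\cal T}^{1/2})$. Both expressions are concave in $Q$, so by unitary invariance their averages are largest for $Q=p$ [4]. At $\gamma=0$ there is no amplifier stage, and coherent states attain the bound on $C_{\rm H}$ [14].

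**Theorem.** *Fix $L>0$. As $N\to\infty$, the empirical distribution of the ${\cal T}_n$ converges in probability to a nonrandom law $\nu_\gamma$. For every $T$, the fraction $\nu_\gamma([T,1])$ is nonincreasing in $\gamma\geq0$, and different $\gamma$ give different laws. The same holds for $N=1$, with $\nu_\gamma$ the law of ${\cal T}$.*

**Corollary.** *Fix $L,p>0$, and let $N=1$ or $N\to\infty$.*

*(i) The capacity $C/N$ is strictly decreasing in $\gamma$.*

*(ii) For $\gamma>0$, the capacity $C_{\rm H}/N$ (its upper limit if $N\to\infty$) lies strictly below its value at $\gamma=0$.*

*(iii) The amplifying and passive ensembles can be coupled so that the amplifying channel equals the passive channel followed by an operation at the receiver, provided that $m$ eigenchannels of the passive waveguide are first made lossless. Here $m=0$ for $N=1$, and $\langle m\rangle=o(N)$ for $N\to\infty$.*

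Parts (i) and (ii) follow at once from the theorem and Eq. (5). Part (iii), proved below, extends the comparison to private, quantum, and assisted communication. It turns any code for the amplifying waveguide into a code for the upgraded passive one, with the same rate, power, and error. Shared randomness is used if the encoding depends on the sample.

The proof for $N\to\infty$ takes five steps.

**The first step** is a Hamilton–Jacobi equation for a log-determinant, a method used for another matrix Brownian motion in Ref. [15]. Let $\tau=N^{-1}{\rm Tr}$, $G=(1+aX+bY)^{-1}$, and $\Psi_N(s;a,b)=-\tau\ln G$. Without time-reversal symmetry one has $\tau(G\,d\Xi\,G\,d\Xi)=2\tau(GX)\tau(GY)\,ds$. Itô's formula then shows that, up to a martingale, $\Psi_N$ solves

$$\partial_s\Psi=H\equiv(a+b)(\pi_a+\pi_b)-(a+b)^2\pi_a\pi_b+\gamma(b\pi_b-a\pi_a),\tag{6}$$

where $\pi_a=\partial_a\Psi$, $\pi_b=\partial_b\Psi$, and $\Psi(0;a,b)=\ln(1+a)$.

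Expand in powers of $a,b$. The terms of degree $k$, proportional to $\tau(aX+bY)^k$, obey a linear equation whose source consists of products of terms of lower degree. At $a=b=1$, Hölder's inequality bounds the drift by a constant times $\mu_k=\tau(X+Y)^k$. By Gronwall's lemma every $\langle\mu_k\rangle$ is bounded uniformly in $N$ and $s\le L$.

The martingale of degree $k$ has quadratic variation $O(N^{-2})\mu_{2k}\,ds$. Time-reversal symmetry adds a drift $O(N^{-1})\mu_k$, since then $dW\,M\,dW^\dagger=({\rm Tr}\,M+M^{\rm T})\,ds/(N+1)$. Induction on $k$ shows that all coefficients converge, in every mean, to those of the unique formal solution of Eq. (6). For $k=1$ one has, for any $N$,

$$\langle\tau Y(s)\rangle=\chi(s)\equiv e^{s}\,\frac{\sinh (s\sqrt{1+\gamma^2})}{\sqrt{1+\gamma^2}} .\tag{7}$$

This shows that different $\gamma\geq0$ give different laws.

The characteristics of Eq. (6) obey $\dot a=-\partial H/\partial\pi_a$, $\dot\pi_a=\partial H/\partial a$, and likewise for $b$, where a dot denotes $d/ds$. The characteristic $a=b=0$ exists for all $s$. Near it, $(a,b)$ evolves to first order by a closed linear equation, hence invertibly. The method of characteristics thus gives a solution on $[0,L]$ that is analytic in $\gamma$ and in small $a,b$.

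The limiting moments of $Y(L)$ therefore grow at most exponentially, and its eigenvalue distribution converges in probability to a compactly supported law $\rho_\gamma$. For large $|\lambda|$ we have

$$\Phi(\lambda)\equiv\int\ln(1+z/\lambda)\,\rho_\gamma(dz)=\Psi(L;0,1/\lambda),\qquad \partial_\gamma\Phi=\int_0^Lw\,ds .\tag{8}$$

Here $x=a\pi_a$, $y=b\pi_b$, and $w=y-x$ are evaluated on the characteristic that ends at $(a,b)=(0,1/\lambda)$. The last identity follows on differentiating Eq. (6) with respect to $\gamma$.

**The second step** continues this characteristic to all $\lambda\notin(-\infty,0]$. Substitute $\pi_a=\alpha/(1+a\alpha)$ and $\pi_b=\beta/(1+b\beta)$, in analogy with the Riccati parametrization of quasiclassical superconductivity [16]. The equations become

$$\begin{aligned}
-\dot a&=\frac{(a+b)(1-a\beta)}{1+b\beta}-\gamma a,&\qquad \dot\alpha&=\frac{(\alpha+\beta)(1-b\alpha)}{1+b\beta}-\gamma\alpha,\\
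-\dot b&=\frac{(a+b)(1-b\alpha)}{1+a\alpha}+\gamma b,& \dot\beta&=\frac{(\alpha+\beta)(1-a\beta)}{1+a\alpha}+\gamma\beta .
\end{aligned}\tag{9}$$

They are unchanged, as are $x$ and $y$, if we multiply $a,b$ by $\zeta=\sqrt\lambda$ and divide $\alpha,\beta$ by $\zeta$. The boundary conditions then read

$$a(L)=\beta(0)=0,\qquad b(L)=\alpha(0)=1/\zeta .\tag{10}$$

Let $\mathbb H$ be the open right half plane. We claim that *the solution extends holomorphically to all $\zeta\in\mathbb H$, and that all four functions take values in $\mathbb H$, apart from the two zeros in Eq. (10).*

Suppose first that $\alpha,\beta:[0,L]\to\mathbb H$ are given continuous functions, and solve for $a,b$ toward decreasing $s$. The equation for $a$ is quadratic in $a$, with coefficients that are Möbius functions of $b$ with pole $-1/\beta$. The same holds with $(a,\alpha)\leftrightarrow(b,\beta)$. The vector field is therefore smooth near the compact set $\overline{\mathbb H}^2$, the closure being taken on the Riemann sphere.

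For ${\rm Re}\,a=0$, put $v_1=b+a$ and $v_2=1/\beta-a$. Then

$${\rm Re}(-\dot a)={\rm Re}\frac{v_1v_2}{v_1+v_2}=\frac{|v_1|^2\,{\rm Re}\,v_2+|v_2|^2\,{\rm Re}\,v_1}{|v_1+v_2|^2}\geq0,$$

and similarly for $b$. The field never points outward, so the flow exists on $[0,L]$ and preserves $\overline{\mathbb H}^2$. Being an open map, it also preserves $\mathbb H^2$. The equations for $\alpha,\beta$ toward increasing $s$ have the same form.

Now start from $\alpha=\beta=1/\zeta$ and solve the two pairs alternately. In the $n$th round replace the zeros in Eq. (10) by $2^{-n}/\zeta$. At each $s$, every iterate is a holomorphic map $\mathbb H\to\mathbb H$. For large $|\zeta|$ the variables are $O(1/\zeta)$ and the two pairs are coupled only at cubic order. The iteration is then a contraction and converges to our characteristic.

Holomorphic maps $\mathbb H\to\mathbb H$ that are bounded at one point are locally uniformly bounded, so by Vitali's theorem the iterates converge on all of $\mathbb H$. For large real $\zeta$, Eq. (9) shows that the limits are positive except at the two prescribed zeros. By Harnack's inequality their real parts are then positive for all $\zeta$, and those of $\alpha$ and $b$ are bounded below. Hence $1+a\alpha=\alpha(a+1/\alpha)$ and $1+b\beta$ stay away from zero, and we may pass to the limit in the integrated form of Eq. (9). This proves the claim.

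All bounds are uniform in $s$ and locally uniform in $\zeta$ and $\gamma$. So the last identity in Eq. (8), integrated over $\gamma$, holds for all $\lambda\notin(-\infty,0]$.

**The third step** uncovers a mirror symmetry that is not apparent in Eq. (9). There are two constants of motion, $H\equiv1-\delta$ and, by the scale invariance used above, $x+y\equiv\kappa\equiv1-\varepsilon$. Evaluating the latter at $s=L$ gives

$$\kappa=\int\frac{z}{\lambda+z}\,\rho_\gamma(dz),\qquad\text{so that }\ {\rm Im}\,\kappa<0\ \text{ if }\ {\rm Im}\,\lambda>0 .\tag{11}$$

Take $|\lambda|$ large for the moment and define

$$\xi=a\beta,\qquad f=\frac{\xi}{1-\xi},\qquad u=f(1+f)=\frac{\xi}{(1-\xi)^2}.$$

Equation (9) gives $\dot\xi=2\gamma\xi-(1-\xi)^2w$. Since $f$ vanishes at both ends,

$$\dot f=2\gamma u-w,\qquad \int_0^Lw\,ds=2\gamma\int_0^Lu\,ds .\tag{12}$$

The conservation of $H$ reads

$$\delta+\gamma w=\frac{(1-a\beta)(1-b\alpha)}{(1+a\alpha)(1+b\beta)}=\frac{\varepsilon}{1+f}-\frac{xy}{u}.$$

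Inserting $4xy=\kappa^2-w^2$ and Eq. (12), and then differentiating, we find

$$\dot f^2=4\gamma^2u^2+4\delta u-4\varepsilon f+\kappa^2,\qquad \ddot f=(4\gamma^2u+2\delta)(1+2f)-2\varepsilon .\tag{13}$$

Division by $\dot f$ is allowed because $f$ is analytic in $s$ and $\dot f(0)=\kappa\neq0$. As $\dot f(L)=-\kappa$, the functions $f(s)$ and $f(L-s)$ solve the same initial value problem, so they coincide.

Furthermore, Eqs. (9) and (12) give

$$\frac{\dot\beta}{\beta}=\frac{f+x}{u}+\gamma=\frac{2f+\kappa+\dot f}{2u},\qquad -\frac{\dot a}{a}=\frac{f+y}{u}-\gamma=\frac{2f+\kappa-\dot f}{2u}.$$

Thus $\beta(s)$ and $a(L-s)$ have the same logarithmic derivative. From $x(0)=y(L)=\kappa$ we get $a(0)=\beta(L)=\zeta\kappa/\varepsilon$. We conclude that

$$\beta(s)=a(L-s).\tag{14}$$

By analytic continuation this holds for all $\zeta\in\mathbb H$. The obvious reflection symmetry of Eq. (9) exchanges gain and absorption, whereas Eq. (14) holds at fixed $\gamma$.

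**The fourth step** uses the sign of the gain. Let $\gamma>0$ and $D=1/a-\beta$. From Eq. (9),

$$-\dot D=-D^2\left[\frac{1}{1/a+\alpha}+\frac{1}{1/b+\beta}\right]+\gamma\left(\frac1a+\beta\right).\tag{15}$$

Both bracketed quantities lie in $\mathbb H$. Wherever ${\rm Re}\,D=0$ we have $-D^2\geq0$, and therefore ${\rm Re}(-\dot D)>0$. As $s\to L$, the ratio $a/(L-s)$ tends to $(1/b+\beta)^{-1}\in\mathbb H$, so ${\rm Re}\,D\to+\infty$. Going toward smaller $s$, the function ${\rm Re}\,D$ can then have no first zero.

Hence $D\in\mathbb H$ on $[0,L)$. In particular $\xi\neq1$, so Eqs. (12) and (13) extend to all $\zeta\in\mathbb H$. The mirror symmetry (14) now yields

$$u(s)=\frac{1}{D(s)\,D(L-s)}\notin(-\infty,0],\qquad 0<s<L .\tag{16}$$

Because $(1+2f)^2=1+4u$, the function $1+2f$ never meets the imaginary axis. It starts at $1$, so

$${\rm Re}(1+2f)>0 .\tag{17}$$

**The fifth step** shows that ${\rm Im}\,f<0$ on $(0,L)$ whenever ${\rm Im}\,\lambda>0$. Let $\cal O$ be the part of the upper half plane where this is true. The ratio $f/[s(L-s)]$ is jointly continuous in $(s,\lambda)$ and equals $\kappa/L$ at both ends, so $\cal O$ is open by Eq. (11). For $|\lambda|\to\infty$, $\lambda$ times this ratio tends uniformly to the positive function $\chi(s)\chi(L-s)/[s(L-s)]$. So $\cal O$ contains all large imaginary $\lambda$.

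Suppose that $\cal O$ has a boundary point in the upper half plane. There ${\rm Im}\,f\le0$, with equality at some interior $s_0$. At $s_0$ both $f$ and $\dot f$ are real, and ${\rm Im}\,\ddot f\leq0$. Equations (16) and (17) force $f$, $u$, and $\xi$ to be positive. Eliminating $\delta$ from Eq. (13) gives

$$2u\ddot f-(1+2f)\dot f^2=(4\gamma^2u^2-\kappa^2)(1+2f)+4\varepsilon f^2,$$

whose imaginary part at $s_0$ is

$$u\,{\rm Im}\,\ddot f=|{\rm Im}\,\kappa|\,\left[2f^2+(1+2f)\,{\rm Re}\,\kappa\right].\tag{18}$$

To reach a contradiction it suffices to show that ${\rm Re}\,\kappa>0$. By Eq. (12), $w(s_0)$ is real, so ${\rm Im}\,x={\rm Im}\,y=\frac12{\rm Im}\,\kappa<0$. The product $a\alpha=x/(1-x)$ then lies in the lower half plane, and with principal arguments

$$\arg a+\arg\alpha=\arg x-\arg(1-x)<\arg x .$$

Likewise $\arg b+\arg\beta<\arg y$. Since $\xi>0$ means $\arg a+\arg\beta=0$, we obtain

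$$0>\arg x+\arg y>\arg\alpha+\arg b>-\pi .$$

Therefore ${\rm Im}(xy)=\frac12{\rm Re}\,\kappa\,{\rm Im}\,\kappa$ is negative, and ${\rm Re}\,\kappa>0$. So $\cal O$ is the whole upper half plane.

Together with Eq. (17) this gives ${\rm Im}\,u={\rm Im}f\;{\rm Re}(1+2f)<0$. By Eqs. (8) and (12), ${\rm Im}\,\Phi(\lambda)$ is a decreasing function of $\gamma\ge0$ throughout the upper half plane. Its boundary value at $\lambda=-z+i0$ is $-\pi\rho_\gamma((z,\infty))$ whenever $z>0$ is not an atom. By right continuity, $\rho_\gamma([0,z])$ is nonincreasing in $\gamma$ for every $z$. In view of Eq. (4), this is the theorem for $N\to\infty$.

We now turn to $N=1$, where fluctuations are large and a different argument is needed. Reversing the order of the scatterers and the sign of $\gamma$ leaves $B$ unchanged, so the law of $Y$ is even in $\gamma$ [9,11]. We may thus take $\gamma<0$. In the variables $Y$ and $\Delta=X-Y$, the generator of Eq. (3) is

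$${\cal L}=(Y\partial_Y)^2+(1+\gamma)Y\partial_Y-\gamma\Delta\partial_\Delta+\Delta\,\partial_YY\partial_Y-2\gamma Y\partial_\Delta .$$

Introduce an independent primed copy of Eq. (2), started from $A'=B'=1$. For $q>0$ define

$$\Theta=J_0\big(2\sqrt{qYY'}\big)\exp(q\Delta\Delta'/2\gamma).\tag{19}$$

The first three terms of $\cal L$ act on $\Theta$ exactly as their primed counterparts do. The last two give $-q(\Delta Y'+Y\Delta')\Theta$, which is also symmetric. Hence ${\cal L}\Theta={\cal L}'\Theta$.

For $\gamma<0$ both $\Delta$ and $\Delta'$ stay nonnegative. So $|\Theta|\le1$, and its derivatives grow polynomially, while the linear system (2) has finite moments of all orders. The average of $\Theta$ with the two copies at lengths $s$ and $L-s$ is therefore independent of $s$. Comparing $s=L$ with $s=0$, we find

$$\big\langle J_0\big(2\sqrt{qY(L)}\big)\big\rangle=\langle e^{-qK}\rangle,\qquad K=\tfrac14\int_0^L\left(|A'+B'|^2+|A'-B'|^2\right)ds .\tag{20}$$

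By uniqueness of the Fourier transform in the plane, $Y(L)$ is distributed as $K$ times an independent exponential variable. This extends an identity of Bougerol's type [17] to nonzero gain.

It remains to show that $K$ increases with $|\gamma|$ for fixed noise, which follows from a real-zeros argument familiar from de Branges' theory [18]. Approximate Eq. (2) by $n$ steps of length $h$. Each step multiplies the row $(A',B')$ by $v^{-1/2}{\rm diag}(1,v)$, with $v=e^{\gamma h}$, and then by a $\gamma$-independent matrix that conserves $|B'|^2-|A'|^2$. The functions $v^{n/2}(A'\pm B')$ are polynomials in $v$.

Allow $v$ to be complex. Induction on the steps gives $|B'|>|A'|$ for $1<|v|\leq\infty$ and $|B'|<|A'|$ for $0\le|v|<1$, with common powers of $v$ removed at $v=0,\infty$. Both polynomials therefore have degree $n$ and all their zeros $e^{i\theta_j}$ on the unit circle. For real $\gamma$ this means

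$$|A'\pm B'|^2={\rm const}\times\prod_{j=1}^n(\cosh\gamma h-\cos\theta_j),$$

which is nondecreasing in $|\gamma|$. The property survives the limit $h\to0$, and the theorem follows for $N=1$.

For part (iii) of the corollary we need to know that the many-mode law $\rho_0$ has no atoms. At $\gamma=0$ one has $X=1+Y$, and evaluating $H$ at $s=L$ gives $\delta=\varepsilon^2(1-1/\lambda)$. The equation for $\ddot f$ is now linear. With $\phi=L\sqrt\delta$, the condition $\dot f(L/2)=0$ becomes

$$\kappa\sqrt\delta\,\cosh\phi=(\varepsilon-\delta)\sinh\phi ,\tag{21}$$

first for large $|\lambda|$ and then by continuation. This is a form of the known passive solution [12]. An atom at $z\geq0$ would send $|\phi|\to\infty$ continuously along $\lambda=-z+i\eta$, $\eta\downarrow0$, while $\tanh^2\phi\to z/(1+z)\neq1$. That is impossible, since $\phi$ would have to stay near a discrete set.

Order the eigenvalues from large to small. Because $\nu_0([T,1])$ is continuous, the theorem implies that the number of amplifying eigenvalues $\geq T$ exceeds the number of passive ones by at most $m$, uniformly in $T$, with $\langle m\rangle=o(N)$. Thus ${\cal T}_{n+m}(\gamma)\leq{\cal T}_n(0)$. For $N=1$ the quantile coupling gives this inequality with $m=0$.

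By unitary invariance we may give the two matrices the same Haar-distributed eigenvectors, pairing eigenvalue $n+m$ with eigenvalue $n$. The $m$ unpaired passive eigenchannels are made lossless. The receiver attenuates each eigenchannel down to its amplifying value, and then applies the rotation and the amplifier $\sigma$ of the amplifying sample. This reproduces Eq. (1) and proves part (iii).

The size of the effect at weak gain follows from Eq. (12). The coefficient of $\gamma^2$ in $\Phi$ is $\int_0^L u\,ds$, evaluated on the passive solution

$$f=\kappa L\,\frac{\cosh\phi-\cosh[\phi(2s/L-1)]}{2\phi\sinh\phi}.$$

For $L\gg1$ and $\lambda$ near $1$, this integral is $L^3(1/30-\phi^2/210+\cdots)$, with $\phi^2\approx\lambda-1$. At low power $C/N$ is proportional to $1+\partial_\lambda\Phi(1)$. To leading order in the gain, in the many-mode diffusive regime, we obtain

$$\frac{C(\gamma)}{C(0)}\approx1-\frac{1}{840}\left(\frac{L}{l_a}\right)^4 .\tag{22}$$

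For a single pair of modes the corresponding ratio is $1+\frac16(L/l_a)^2$ [3].

The two results are compatible. A receiver that discards all modes but one introduces a loss after the medium, and amplification protects against a loss that comes later. For the same reason the gain profile matters: a clean amplifier placed in front of a passive waveguide divides $Y$ by its gain factor. With uniform pumping and complete detection, the benefit of gain near the sender cancels at first order against the harm of gain near the receiver. The theorem shows that what remains is harmful at every gain.

In conclusion, we have proved that uniform amplification degrades a fully accessible disordered waveguide, in the isotropic model with $N\to\infty$ at fixed length or with $N=1$. The region of disorder and power in which gain raises the single-pair capacity [3] has no counterpart for the waveguide as a whole. We have not proved the theorem for $1<N<\infty$, nor that $C_{\rm H}$ itself is monotonic between two nonzero gains.
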